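# How Closely Can a Margin-Based Loss Mimic 0-1 Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely a margin-based loss can mimic 0-1 loss while staying accurate under the logistic model. Closeness is measured by the error factor, the worst-case ratio of the misclassification rate of the fitted linear classifier to that of the best one. For the Laplace loss of Buzas (2023) with parameter $m$, the factor is shown to be exactly $2m/(m-1)$ over all linear models and exactly $(m+1)/(m-1)$ over models with an intercept. The gain comes from the corner in the Laplace weight function; for Gaussian loss the factor exceeds 2 even with an intercept. The smallest excess error in simple logistic regression compatible with a factor $\rho$ is then found up to constants. The lower bounds cover non-increasing losses that need not be conformable or continuous, and that may change with the sample size $n$. If the factor is required only of models with an intercept, Laplace loss is rate optimal for every $\rho>1$. If it is required of all linear models, the optimal rate is, apart from logarithms, $n^{-2/3}$ for $\rho<2$, $n^{-6/7}$ for $\rho=2$, and $n^{-1}$ for $\rho>2$.

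## 1 Introduction

A loss function for binary outcomes should estimate precisely when the model is right and classify well when the model is wrong. Buzas (2023) described the margin-based losses conformable to the logistic model in terms of an even weight function, and used the description to construct Gaussian and Laplace losses. He observed that Laplace loss tends to 0-1 loss as its parameter grows, while remaining consistent for logistic regression, and left its effectiveness against outliers for later study. Convergence of the loss does not settle the matter, because a linear model can undo any sharpening of the loss by shrinking its coefficients. This paper finds the exact worst-case classification guarantee for each of the five losses he tabulated. Only Laplace loss can guarantee fewer than twice the minimum number of errors, and it needs an intercept to do so.

The second question is whether a different loss could give the same guarantee with more precise estimates. Matching upper and lower bounds are derived for this trade-off. Laplace loss is optimal up to constants when the guarantee concerns models with an intercept. Otherwise the trade-off changes abruptly at the factor 2, and an optimal loss is Laplace loss plus a step at zero.

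The closest earlier idea is due to Buja, Stuetzle and Shen (2005). Using the mixture representation of Schervish (1989), they concentrated the weight of a proper scoring rule near the decision boundary to improve classification under misspecification. Bounded losses for logistic regression were studied by Bianco and Yohai (1996) and Masnadi-Shirazi and Vasconcelos (2008). Convex losses are known to have no finite error factor (Long and Servedio, 2010; Ben-David et al., 2012). Ramp-type losses can recover the best linear classifier (McAllester and Keshet, 2011; see also Awasthi et al., 2022), but are not conformable. Minimizing 0-1 loss gives cube-root estimators (Kim and Pollard, 1990), which Horowitz (1992) improved by smoothing with a normalized coefficient vector. The exact factors with an intercept, and the optimal rates under a constraint on the factor, appear to be new.

## 2 Notation and review of conformable losses

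Let $x\in\mathbb R^p$ be a non-zero feature vector and $y\in\{-1,1\}$ a label. A linear function $f(x)=x^T\beta$ has margin $v=yf(x)$. Its error and its risk under a loss $\phi$ are
$$\mathrm{err}(f)=\Pr(v<0)+\tfrac12\Pr(v=0),\qquad R(f)=E\phi(v).$$
The smallest error of a linear function is denoted $\mathrm{opt}$. A *$\tau$-minimizer* is a linear function with $R(f)\le\inf R+\tau$.

Throughout, a *loss* is a non-increasing, left-continuous real function with $\phi(\infty)=0$ that either is positive at some $v>0$ or is the 0-1 loss $I(v\le0)$. Other functions vanishing on $(0,\infty)$ are omitted because their risk is minimized by shrinking $\beta$ to zero, where they act as multiples of 0-1 loss. Bounded losses are scaled so that $\phi(-\infty)=1$. Write
$$\Sigma(u)=\phi(u)+\phi(-u),\qquad \phi_\theta(v)=\tfrac12\{\phi(v+\theta)+\phi(v-\theta)\}.$$

Let $F(w)=(1+e^{-w})^{-1}$. The class $\mathcal L_F$ of losses conformable to $F$ consists of those with $-\phi'(v)=e^{-v/2}g(v)$ for a continuous, even weight function $g\ge0$ (Buzas, 2023, Theorem 1). For such losses $\Sigma'(u)=2\sinh(u/2)g(u)$. In the bounded case it follows that
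$$2\phi(0)=\min_u\Sigma(u)<\Sigma(\infty)=1.\tag{1}$$
With the present scaling, Laplace loss with parameter $m>1$ is
$$L_m(v)=\begin{cases}\frac{m-1}{2m}e^{-(m+1)v/2},&v>0,\\[2pt] 1-\frac{m+1}{2m}e^{(m-1)v/2},&v\le0.\end{cases}$$
Differentiation gives its weight, $g(w)=\frac{m^2-1}{4m}e^{-m|w|/2}$.

**Definition 1 (Error factors).** The factor $\rho_0(\phi)$ is the infimum of the numbers $\rho\ge1$ with the following property. For every $p$, every finitely supported distribution of $(x,y)$ and every $\tau>0$, some $\tau$-minimizer has $\mathrm{err}(f)\le\rho\cdot\mathrm{opt}$. The factor $\rho_1(\phi)$ is defined in the same way for models with an intercept, that is, with the first coordinate of $x$ equal to 1.

Clearly $\rho_1\le\rho_0$. The word "some" makes lower bounds as strong as possible; the upper bounds will specify which minimizers work.

On a finite support, the error takes finitely many values. An optimal $\beta$ can be chosen without zero margins, because two opposite small generic perturbations of $\beta$ have errors that average to its error. Scaling up such a $\beta$ shows that, for bounded losses,
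$$\inf R\le\mathrm{opt}.\tag{2}$$

## 3 Error factors of margin-based losses

The examples in this section are built from *pairs*. A pair with linear form $\gamma^Tu$ and mass $w$ puts mass $w/2$ on each of $(x,y)=((1,u),1)$ and $((1,-u),-1)$. With intercept $\theta$ and slopes $\gamma$, its margins are $\gamma^Tu\pm\theta$ and it contributes $w\phi_\theta(\gamma^Tu)$ to the risk. For models without an intercept, delete the first coordinate and set $\theta=0$. Masses are not normalized, since only ratios matter.

**Theorem 1.** *If $\phi$ is unbounded, then $\rho_0(\phi)=\rho_1(\phi)=\infty$. If $\phi$ is bounded, then*
$$\rho_0(\phi)=\frac1{\phi(0)},\qquad \rho_1(\phi)\ge\frac1{\inf_{u>0}\Sigma(u)}.$$
*In particular, every $\phi\in\mathcal L_F$ has $\rho_0>2$ and $\rho_1>1$.*

*Proof.* For bounded $\phi$, the familiar inequality $\phi(0)\,\mathrm{err}(f)\le R(f)$ and (2) show that every $\tau$-minimizer has error at most $\mathrm{opt}/\phi(0)$ once $\tau$ is small.

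The lower bounds are trivial for 0-1 loss, so suppose $\phi(v_0)>0$ for some $v_0>0$. Put $\sigma=\phi(0)$ without an intercept and $\sigma=\frac12\inf_{u>0}\Sigma(u)$ with one. Choose $\lambda>0$ and $\sigma'$ with $\sigma<\sigma'<\lambda\phi(-\infty)$, and $W\ge1$ with $W\phi(v_0)/2>\sigma'$. Use three pairs, with forms
$$\gamma_1,\qquad\gamma_2,\qquad-K^2\gamma_1-K\gamma_2$$
and masses $1,W,\lambda$. Taking $\gamma=(1,1)$ and $\theta=0$ gives $\mathrm{opt}\le\lambda$.

At $\gamma=(-2K^{-1/2},K^{1/2})$ the risk tends to $\phi_\theta(0)$ as $K\to\infty$. Hence $\inf R<\sigma'$ for large $K$.

Suppose $\min(\gamma_1,\gamma_2)\ge|\theta|$. If $\gamma_2\le v_0$, the second pair contributes more than $\sigma'$. Otherwise both margins of the third pair are below $-Kv_0$, and for large $K$ that pair contributes more than $\sigma'$.

Therefore, for small $\tau$, every $\tau$-minimizer has $\min(\gamma_1,\gamma_2)<|\theta|$. Its error is at least $1$ without an intercept and at least $1/2$ with one. Let $\lambda$ decrease to $\sigma/\phi(-\infty)$. The last assertion follows from (1). ∎

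### 3.1 Laplace loss

Theorem 1 gives $\rho_0(L_m)=2m/(m-1)$, which does not tend to 1. With an intercept, the second-order condition for a minimum supplies more information. The argument adapts a fact used in deconvolution: Laplace smoothing is inverted by a second-order differential operator.

**Theorem 2.** *Let $(x,y)$ have any distribution, and let $f$ be any measurable real function such that $t\mapsto EL_m(y\{f(x)+t\})$ has a local minimum at $t=0$. Then*
$$\mathrm{err}(f)\le\frac{m+1}{m-1}\,EL_m(yf(x)).$$
*Consequently $\rho_1(L_m)\le(m+1)/(m-1)$.*

*Proof.* The derivative $L_m'$ is Lipschitz. The quotients $\{L_m(v+t)+L_m(v-t)-2L_m(v)\}/t^2$ therefore converge boundedly to $L_m''(v)$ as $t\to0$, where $L_m''(0)$ denotes the average of the two one-sided values. Their expectations are non-negative for small $t$, so $EL_m''(v)\ge0$. Direct calculation gives
$$L_m(v)-\frac{4L_m''(v)}{(m+1)^2}=\begin{cases}0,&v>0,\\ \frac{m-1}{2(m+1)},&v=0,\\ 1-\frac2{m+1}e^{(m-1)v/2},&v<0.\end{cases}$$
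The last expression is at least $(m-1)/(m+1)$. Taking expectations proves the inequality.

For the factor, start with a $\tau$-minimizer $f$ and optimize its intercept. If the optimum is attained, the inequality applies. If not, the infimum is a limit at $\pm\infty$ and equals the error of a constant classifier. A large shift of $f$ is then a $\tau$-minimizer with error at most $R(f)$. In both cases use (2) and take $\tau$ small. ∎

**Example 1.** Suppose the best linear classifier with an intercept makes $k$ errors on a data set. Any minimizer of the empirical Laplace risk makes at most $1.1k$ errors when $m=21$, and exactly $k$ when $m>4k+1$. Nothing is assumed about the dimension, the labels, or the leverage of the observations. The same bounds hold in any function class closed under positive scaling and the addition of constants. ∎

### 3.2 Other weight functions

The next theorem shows that Theorem 2 is sharp, and that the corner of the Laplace weight at zero is responsible for the gain.

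**Theorem 3.** *Let $\phi\in\mathcal L_F$ be bounded. Suppose $g$ is positive and continuously differentiable on $[0,\infty)$, and $\phi''(v)\to0$ as $v\to\infty$. With $\kappa=-2g'(0+)/g(0)$,*
$$\rho_1(\phi)\ge\frac1{2\phi(0)}\left(1+\frac1{\max(\kappa,1)}\right).$$

*Proof.* Fix $q\in(1/2,1)$ with $(2q-1)\kappa<1$, and $\lambda\in(\phi(0),1/2)$. It suffices to show that $\rho_1\ge q/\lambda$.

Since $\phi''(0\pm)=g(0)(1\pm\kappa)/2$, both
$$q\phi''(0-)+(1-q)\phi''(0+)\quad\text{and}\quad\tfrac12\{\phi''(0-)+\phi''(0+)\}$$
exceed some $c_0>0$. Take $C_0>|\phi''(0\pm)|$, then $\zeta\in(0,1)$ with $C_0(1-\zeta)<c_0\zeta$, and $W>2/\phi(1)$. For $\delta>0$ define
$$J(s,\theta)=q\phi_\theta(-s)+(1-q)\phi_\theta(\zeta s)+W\phi_\theta(s/\delta),\qquad J^*=\inf_{s>0,\ \theta}J(s,\theta).$$

We first show that, for small $\delta$, any minimizer of $J$ has $\theta=0$. As $\delta\to0$, $J^*\le J(\sqrt\delta,0)\to\phi(0)$. The first two terms of $J$ sum to at least $\{\Sigma(s+\theta)+\Sigma(s-\theta)\}/4$, and $\Sigma(u)$ is strictly increasing in $|u|$. Minimizers therefore satisfy $s\to0$, $\theta\to0$ and $s/\delta\to\infty$.

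At such a minimizer, $t\mapsto J(s,t)$ is even and continuously differentiable. For small $\delta$ and $0<t<|\theta|$, its second derivative exceeds $c_0$ outside $[\zeta s,s]$ and exceeds $-C_0$ inside. By the choice of $\zeta$, its first derivative is positive on $(0,|\theta|]$. This forces $\theta=0$. Fix such a $\delta$, small enough that also
$$J^*<q\phi(0)+(1-q)\lambda<\lambda.\tag{3}$$

Now use five pairs, with forms
$$\gamma_1,\quad\gamma_2,\quad\gamma_3,\quad-K(\gamma_1+\delta\gamma_3),\quad-K(\zeta\gamma_1+\gamma_2)$$
and masses $q,\ 1-q,\ W,\ \lambda q,\ \lambda(1-q)$. Taking $\gamma=(1,1,1)$ and $\theta=0$ gives $\mathrm{opt}\le\lambda$. At $\gamma=(-s-K^{-1/2},\zeta s,s/\delta)$ the risk tends to $J(s,\theta)$ as $K\to\infty$.

Consider any sequence of $1/K$-minimizers with $K\to\infty$. Pass to a subsequence along which all quantities below converge in $[-\infty,\infty]$. The limiting risk is at most $J^*$, so eventually $\gamma_3>1+|\theta|$.

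Suppose $|\theta|\to\infty$, and let $a_i=\lim\gamma_i/|\theta|$. Then $a_1\ge-1$, since otherwise the first pair alone contributes $q>\lambda$ in the limit. If $a_1<1$, the first pair contributes at least $q/2$; otherwise the fourth contributes $\lambda q$. If $a_2<1$, the second contributes at least $(1-q)/2$; otherwise $\zeta a_1+a_2>0$ and the fifth contributes $\lambda(1-q)$. The total is at least $\lambda$, contrary to (3). Thus $\theta$ has a finite limit.

Let $l_4=\lim(\gamma_1+\delta\gamma_3)$ and $l_5=\lim(\zeta\gamma_1+\gamma_2)$. If $l_i>0$, pair $i$ contributes its full mass. Also $\phi_\theta(v)\ge\phi(0)$ for $v\le0$, by (1). Each of the following cases contradicts (3).

- If $l_4,l_5>0$, the limiting risk is at least $\lambda$.
- If $l_4\le0<l_5$, then $\lim\gamma_1\le0$, and it is at least $q\phi(0)+(1-q)\lambda$.
- If $l_5\le0<l_4$, then $\gamma_1$ or $\gamma_2$ has a non-positive limit, and it is at least $(1-q)\phi(0)+q\lambda$.

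Hence $l_4,l_5\le0$. The number $s=-\lim\gamma_1$ is at least $\delta$, and it is finite because $q>J^*$. Moreover $\lim\gamma_2\le\zeta s$ and $\lim\gamma_3\le s/\delta$, so the limiting risk is at least $J(s,\lim\theta)$. This point therefore minimizes $J$, and $\lim\theta=0$.

It follows that, for all large $K$, every $1/K$-minimizer has $\gamma_1<-|\theta|$. It misclassifies the whole first pair and has error at least $q$. ∎

Theorems 1–3 determine all entries of Table 1. There $\Phi$ is the standard normal distribution function.

| Name | $g(w)$, up to a constant | $\rho_0$ | $\rho_1$ |
|---|---|---|---|
| Exponential | $1$ | $\infty$ | $\infty$ |
| Logistic | $1/\cosh(w/2)$ | $\infty$ | $\infty$ |
| Savage | $1/\cosh^{3}(w/2)$ | $4$ | $4$ |
| Gaussian | $e^{-w^2/(2m)}$ | $1/\Phi(-\sqrt m/2)$ | $1/\Phi(-\sqrt m/2)$ |
| Laplace | $e^{-m\lvert w\rvert/2}$ | $2m/(m-1)$ | $(m+1)/(m-1)$ |

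*Table 1: Exact error factors for the losses tabulated by Buzas (2023).*

Buzas measured departure from convexity by the Lipschitz constant of $\log g$, convexity corresponding to a constant of at most $1/2$. On that scale Laplace loss is exactly optimal.

**Corollary 1.** *Let $m>1$. Among the losses in Theorem 3 for which $\log g$ is Lipschitz with constant $m/2$, $L_m$ is the unique minimizer of both $\rho_0$ and $\rho_1$.*

*Proof.* Such a loss has $\kappa\le m$. By (1), $1-2\phi(0)$ is the mean of $\tanh(w/2)$ under the probability density $2\cosh(w/2)g(w)$ on $(0,\infty)$. The ratio of this density to the one for $L_m$ is non-decreasing. Hence $\phi(0)\le L_m(0)$, with equality only when the densities agree. Apply Theorems 1–3. ∎

### 3.3 Efficiency within the conformable class

Let $x=(1,z)$ and $\Pr(y=1\mid z)=F(z)$, where $z$ has finite variance and an even, bounded, continuous, positive density $p$. By symmetry and the variance and sensitivity formulas of Buzas (2023, Lemma 3), the sandwich variance for the intercept is $Eg^2/(Egg_L)^2$. Here $g_L(z)=1/\{2\cosh(z/2)\}$ is the likelihood weight. Call the reciprocal of this variance the *precision*.

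**Lemma 1.** *As $m\to\infty$, a conformable loss with $\rho_0(\phi)\le\rho_0(L_m)$ has at most $9/8+o(1)$ times the precision of $L_m$. If only $\rho_1(\phi)\le\rho_1(L_m)$ is required, the bound is $9/4+o(1)$.*

*Proof.* By Theorem 1, $1-2\phi(0)\le\epsilon$, with $\epsilon=1/m$ and $\epsilon=2/(m+1)$ respectively. Equivalently $\int kg\le0$, where $k(w)=\sinh(|w|/2)-\epsilon\cosh(w/2)$. Put
$$g_*=\left(g_L-\frac{p(0)\,k}{4\epsilon p}\right)_+.$$
Then $Egg_L\le Egg_*$, so the precision is at most $Eg_*^2$ by the Cauchy–Schwarz inequality. The function $g_*$ vanishes unless $|w|=O(\epsilon)$, and $g_*(\epsilon t)\to(3/4-|t|/8)_+$ boundedly. Thus $Eg_*^2\sim9p(0)\epsilon/4$. Direct integration shows that the precision of $L_m$ is asymptotic to $2p(0)/m$. ∎

## 4 Error factors and rates of convergence

We now allow all losses, including losses that depend on the sample size. Let $\mathcal P$ be the following class of simple logistic regression models with $x=(1,z)$. The covariate has a density on $[-1,1]$ that is at most 3 everywhere and at least $1/8$ on $[-1/2,1/2]$. The labels satisfy
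$$\Pr(y=1\mid z)=F(f^*(z)),\qquad f^*(z)=(z-\theta^*)/h^*,\qquad|\theta^*|\le\tfrac18,\quad\tfrac12\le h^*\le1.$$

From here on, $n$ exceeds an absolute constant and $N=n/\log n$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. The excess error $\mathcal E(f)=\mathrm{err}(f)-\mathrm{err}(f^*)$ satisfies
$$\mathcal E(f)\asymp\min\{(\theta-\theta^*)^2,1\}\quad\text{for } f=(z-\theta)/h,\ h>0,\tag{4}$$
and $\mathcal E(f)\ge c$ when the slope of $f$ is not positive.

**Definition 2.** For $j=0,1$ and $1\le\rho<\infty$, let $e_j(n,\rho)$ be the infimum of the numbers $e$ with the following property. There are a loss with $\rho_j(\phi)\le\rho$ and an estimator $\hat f$ that is always a $1/n$-minimizer of $n^{-1}\sum_i\phi(y_if(x_i))$, such that
$$\Pr\{\mathcal E(\hat f)>e\}\le1/n\quad\text{for every }P\in\mathcal P.$$

At this confidence level the parametric rate is $1/N$.

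**Theorem 4.** *Uniformly in $n$ and $\rho$,*
$$e_1(n,\rho)\asymp\min\left\{\frac{\rho}{(\rho-1)N},\ N^{-2/3}\right\},$$
*and, with $\epsilon=1-2/\rho$,*
$$e_0(n,\rho)\asymp\begin{cases}(\epsilon N)^{-1},&\epsilon\ge N^{-1/7},\\ N^{-6/7},&|\epsilon|\le N^{-1/7},\\ (\epsilon^2/N)^{2/3},&\epsilon\le-N^{-1/7}.\end{cases}$$
*For $\rho>1$ the first rate is attained by Laplace loss. The second is attained by a mixture of Laplace loss and 0-1 loss.*

The upper bounds are proved in this section and the lower bounds in Section 5.

### 4.1 A uniform deviation bound

Write $P_n$ for the empirical distribution and $PG$ for the mean of a function $G$. Suppose a class of functions bounded by 1 is covered by $O(n^4)$ brackets of $L^1(P)$ width $O(1/n)$. Bernstein's inequality and a union bound over the ends of the brackets show that, with probability at least $1-n^{-3}$, every $G$ in the class satisfies
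$$|(P_n-P)G|\le C\{(PG^2/N)^{1/2}+1/N\}.\tag{5}$$

This applies to indicators that $z$ lies in an interval and $y$ has a given value. For any bounded loss, it also applies to the functions $\phi(yf)-\phi(yf^*)$. To see this, evaluate $\lfloor n\phi(yf(z))\rfloor$ for both labels at the $i/n$ quantiles of $z$. These values are determined by the position of $\beta$ relative to $O(n^2)$ lines in the plane, so there are $O(n^4)$ patterns. By monotonicity in $z$, each pattern gives a bracket of width $O(1/n)$.

### 4.2 Laplace loss with a step

**Lemma 2.** *Let $\phi(v)=(1-a)L_m(v)+aI(v\le0)$, with $m\ge3$ and $0\le a\le1$. For each $P\in\mathcal P$, with probability at least $1-1/n$, every empirical $1/n$-minimizer satisfies*
$$\mathcal E(\hat f)\le C\{m/N+(a^2/N)^{2/3}\}.$$
*If $a=0$, then also $\mathcal E(\hat f)\le CN^{-2/3}$.*

*Proof.* Put $\psi(w)=L_m(-w)-L_m(w)$. The function $\psi'(w)=2\cosh(w/2)g(w)$ is even and has integral 2, and $-L_m'(w)=F(-w)\psi'(w)$. Since $m\ge3$,
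$$\psi'(w)/F'(w)=8\cosh^3(w/2)g(w)\le2m,\qquad\psi(1/8)\ge c.$$

Let $G=L_m(yf)-L_m(yf^*)$ and $D=PG$. Given $z$, the mean of $G$ is
$$\int_{f^*}^f\{F(w)-F(f^*)\}\psi'(w)\,dw\ \ge\ \frac{\{\psi(f)-\psi(f^*)\}^2}{4m},$$
and the two possible values of $G$ differ by $|\psi(f)-\psi(f^*)|$. Therefore $PG^2\le(m+1)D$.

Let $A_w$ be the event that $w$ lies strictly between $f(z)$ and $f^*(z)$, and put $D_w=E\{|F(w)-F(f^*)|I(A_w)\}$. Then $D=\int D_w\psi'(w)\,dw$, which is Schervish's representation. Because $F(f^*(z))$ has a bounded density, $P(A_w)\le C\sqrt{D_w}$. Jensen's inequality gives a second bound,
$$PG^2\le P|G|\le\int P(A_w)\psi'(w)\,dw\le C\sqrt D.\tag{6}$$

Next, let $|w|\le1/8$. If $f=(z-\theta)/h$ with $h>0$, then $A_w$ is the interval between $\theta^*+h^*w$ and $\theta+hw$. The first endpoint lies in $[-1/4,1/4]$, and one of $A_w,A_{-w}$ has length at least $|\theta-\theta^*|$. If instead $f$ is non-increasing, $P(A_w)\ge c$ for all but at most one such $w$. In either case $D_w+D_{-w}\ge c\,\mathcal E(f)$ for almost all such $w$, so $D\ge c\,\mathcal E(f)$.

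The difference of the 0-1 losses at $f$ and $f^*$ has mean at least $\mathcal E(f)$ and second moment at most $C\mathcal E(f)^{1/2}$. Applying (5) to the two parts of $\phi$ gives, at $\hat f$,
$$(1-a)D+a\mathcal E\le C\{(1-a)(mD/N)^{1/2}+a\mathcal E^{1/4}N^{-1/2}+1/N\}.$$
The first term on the right is at most $(1-a)D/2+Cm/N$. Using $D\ge c\mathcal E$, we obtain $\mathcal E\le C(m/N+a\mathcal E^{1/4}N^{-1/2})$, which proves the first claim. When $a=0$, using (6) instead gives $D\le C(D^{1/4}N^{-1/2}+1/N)$, which proves the second. ∎

For the upper bound on $e_1$, take $a=0$ and $m=\max\{3,(\rho+1)/(\rho-1)\}$, and use Theorem 2. When $\rho=1$, take $a=1$ and $m=3$.

For $e_0$, take
$$\delta=\max(\epsilon,N^{-1/7}),\qquad m=3/\delta,\qquad a=\min(1,\delta-\epsilon).$$
If $a=1$, then $\rho_0=1$. Otherwise $2\phi(0)\ge1+a-1/m\ge1-\epsilon$, so $\rho_0\le\rho$ by Theorem 1. Lemma 2 gives the three stated rates. The exponent $6/7$ arises from balancing the cost $m/N$ of Laplace loss against the cost of a step of height about $1/m$.

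## 5 Lower bounds for general margin-based losses

For a general loss, the fitted slope depends on the data and need not be near the true slope. The proof therefore works with the loss as rescaled by the fit. Accuracy over different designs forces this rescaled loss to have the asymmetry found in (1), in proportion to its width. Small sampling variability forces it to be wide.

### 5.1 Representation of the risk

By Theorem 1 we may assume that $\phi$ is bounded. For $h>0$, define a probability measure $\mu_h$ by $\mu_h[t,\infty)=\phi(t/h)$. In this section $v=yz$. The risk of $f=(z-\theta)/h$ is
$$R(\theta,h)=\int P(S_{\theta,t})\,d\mu_h(t),\qquad S_{\theta,t}=\{v\le t+y\theta\}.\tag{7}$$
The same formula with $P_n$ gives the empirical risk $R_n(\theta,h)$. Empirical risks are upper semicontinuous in the data, so the infima below are measurable.

Let $P$ be the model with $f^*(z)=z$ and covariate density $p_0(z)=\frac32(1-|z|)_+^2$. If $p_0$ is replaced by a density $p_0+\Delta$ with $\Delta$ odd, the joint density of $(v,y)$ becomes $F(v)\{p_0(v)+y\Delta(v)\}$. The distribution of $v$ is unchanged. Since $Fp_0$ is Lipschitz, the corresponding risk satisfies
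$$R^\Delta(\theta,h)-R(0,h)=\int\left\{\int_{t-\theta}^{t+\theta}F(v)\Delta(v)\,dv\right\}d\mu_h(t)+O(\theta^2),\tag{8}$$
uniformly in $h$ and $\phi$.

Let $\mathrm{sgn}(0)=1$, and define
$$s(t)=\frac2\pi\int_0^t\frac{1-\cos w}{w^2}\,dw.$$
This function is odd, increasing and entire, and
$$|s(t)-\mathrm{sgn}(t)|\le3/(1+|t|).\tag{9}$$
Since $s'(t)=\frac2\pi\int_0^1(1-w)\cos(wt)\,dw$, the function $s$ and all its derivatives are bounded by 1.

Lemmas 3 and 5 use the following assumption, with $\ell=6r$.

**Assumption A.** The number $r$ satisfies $N^{-1/2}\le r\le N^{-1/3}$. The estimator $\hat f$ is an empirical $1/n$-minimizer. Under every model in $\mathcal P$ with $f^*(z)=z$, with probability at least $1-1/n$, it has the form $(z-\hat\theta)/\hat h$ with $\hat h>0$ and $|\hat\theta|\le r$.

### 5.2 Asymmetry of the rescaled loss

**Lemma 3.** *There are positive absolute constants $c_1,C_1$ such that, under Assumption A and with probability at least $1-n^{-1/2}$ under $P$, we have $|\hat\theta|\le r$ and $\hat h\in\mathcal H$, where*
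$$\mathcal H=\left\{h>0:\ \int\{s(t/\ell)+c_1\min(|t|,1)\}\,d\mu_h(t)\le\frac{C_1}{\sqrt{Nr}}\right\}.$$

*Proof.* Put $T(t)=(1-|t|)_+^3$ and $k=2FT$. The function $k$ is Lipschitz and $k(0)=1$. For $j\ge0$ define
$$\Delta_j(z)=2^{-j}T(z)s^{(2j)}(z/\ell),\qquad b_j(h)=2^{-j}\int k(t)s^{(2j)}(t/\ell)\,d\mu_h(t),$$
and let $B(h)=\sup_j|b_j(h)|$. Each $\Delta_j$ is odd and $|\Delta_j|\le\frac23p_0$, so the density $p_0+\Delta_j$ gives a model in $\mathcal P$.

In the inner integral of (8), replace $k(v)$ by $k(t)$, at a cost of $O(\theta^2)$, and expand $s^{(2j)}(v/\ell)$ about $v=t$. This gives
$$R^{\Delta_j}(\theta,h)-R(0,h)=\theta\sum_{i\ge0}\frac{(2\theta^2/\ell^2)^i}{(2i+1)!}\,b_{j+i}(h)+O(\theta^2).$$
For $|\theta|\le\ell$, the coefficients with $i\ge1$ sum to less than $1/2$.

Draw one sample from $P$ and one from each perturbed model with $j\le\lceil\log_2n\rceil$, all with the same $v_1,\dots,v_n$. Their empirical risks $R_n$ and $R_n^j$ have a common value $V(h)$ at $\theta=0$. Put $\omega=\sqrt{r/N}$, which is at least $r^2$ and $1/N$. For $|\theta|\le\ell$, the sets $S_{\theta,t}$ and $S_{0,t}$ differ by two intervals of probability $O(r)$. By (5) and (7), for all $h$ and all $|\theta|\le\ell$,
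$$\begin{aligned}|R_n(\theta,h)-V(h)|&\le C\omega,\\ |R_n^j(\theta,h)-V(h)-\theta b_j(h)|&\le\tfrac12|\theta|B(h)+C\omega.\end{aligned}\tag{10}$$
Also $|V(h)-R(0,h)|\le CN^{-1/2}$. These bounds and the accuracy in Assumption A hold for all the samples with probability $1-O(\log n/n)$. Work on that event.

Define the concave function $\Lambda(a)=\inf_h\{V(h)-arB(h)\}$. The estimate from sample $j$ has $|\theta|\le r$, so (10) gives
$$\inf R_n^j\ge\Lambda(3/2)-C\omega.$$
Evaluating at $\theta=\pm6r$ gives, for every $h$,
$$\inf R_n^j\le V(h)-6r|b_j(h)|+3rB(h)+C\omega.$$
Since $|b_j|\le2^{1-j}$, for each $h$ some $j\le\lceil\log_2n\rceil$ has $|b_j(h)|\ge B(h)-2/n$. Hence $\Lambda(3/2)\le\Lambda(3)+C\omega$. By concavity, $\Lambda(0)\le\Lambda(3/2)+C\omega$.

For the estimate from the unperturbed sample, (10) now yields
$$V(\hat h)\le\Lambda(0)+C\omega\le V(\hat h)-\tfrac32rB(\hat h)+C\omega.$$
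Therefore
$$|b_0(\hat h)|\le C/\sqrt{Nr}.\tag{11}$$

Let $H(t)=2\int_0^tFp_0$. Then $\int H\,d\mu_h=R(0,h)-P(v\le0)$, which tends to zero as $h\to0$. Since $\hat h$ minimizes $V$ to within $C\omega$,
$$\int H\,d\mu_{\hat h}\le CN^{-1/2}.\tag{12}$$

The two estimates are joined by the identity
$$\{k(t)-1\}\,\mathrm{sgn}(t)+2H(t)=2\int_0^{|t|}F'(w)T(w)\,dw.$$
Both sides are continuous and vanish at zero, and their derivatives agree because $T'=-2p_0\,\mathrm{sgn}$. The right side is at least $c_1\min(|t|,1)$. By (9),
$$|k(t)-1|\,|s(t/\ell)-\mathrm{sgn}(t)|\le Cr.$$
It follows that
$$s(t/\ell)+c_1\min(|t|,1)\le k(t)s(t/\ell)+2H(t)+Cr.$$
Integrate against $\mu_{\hat h}$ and use (11) and (12). Both $r$ and $N^{-1/2}$ are at most $(Nr)^{-1/2}$. ∎

### 5.3 Width of the rescaled loss

We use the theorem of Komlós, Major and Tusnády (1975). A sample from a continuous distribution function $Q$, with empirical distribution function $Q_n$, can be coupled with a Brownian bridge $\mathbb B$ so that for all $a>0$,
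$$\Pr\Big\{\sup_t|n(Q_n-Q)(t)-\sqrt n\,\mathbb B(Q(t))|>C\log n+a\Big\}\le Ce^{-ca}.$$

**Lemma 4.** *Let $Q,\tilde Q$ have densities $q,\tilde q$ on $\mathbb R$ with $\|\sqrt q-\sqrt{\tilde q}\|_2\le d$. Samples of size $n$ can be coupled so that, with probability at least $1-1/n$,*
$$\sup_t|(Q_n-Q)(t)-(\tilde Q_n-\tilde Q)(t)|\le C(dN^{-1/2}+1/N).$$

*Proof.* With a single Gaussian white noise $W$, put $Z(t)=\int_{-\infty}^t\sqrt q\,dW$, and define $\tilde Z$ likewise. The process $Z(t)-Q(t)Z(\infty)$ has the law of $\mathbb B(Q(t))$, and similarly for $\tilde Q$. Draw each sample from its conditional law, in the cited coupling, given the corresponding process.

The process $Z-\tilde Z$ is a Brownian motion run for total time at most $d^2$, and $\sup|Q-\tilde Q|\le2d$. The two bridges therefore differ uniformly by at most $Cd\sqrt{\log n}$, with probability at least $1-n^{-2}$. Divide by $\sqrt n$ and add the two coupling errors. ∎

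For $u>0$ define
$$\lambda_u(t)=\frac1{\sqrt{Nu}\,(1+|t|/u)},\qquad\text{so that}\quad\int\lambda_u^2=\frac2N.$$
The next proof bounds fluctuations from below by perturbing the sample, in the manner of Chatterjee (2019).

**Lemma 5.** *There is an absolute constant $C_2\ge1$ such that, under Assumption A, for every $u\in[\ell,1]$ some $h\in\mathcal H$ satisfies*
$$\int(\lambda_\ell+\lambda_u)\,d\mu_h\le C_2r.$$

*Proof.* Let $M_+$ and $M_-$ be the infima of $R_n(\theta,h)$ over $[r,3r]\times\mathcal H$ and $[-3r,-r]\times\mathcal H$, respectively. We first show that, under $P$,
$$\Pr\{|M_+-M_-|>Cr^2\}\le Cn^{-1/2}.\tag{13}$$

Let $\tilde P$ be the distribution of $(z+2r,y)$. Its risk is $R(\theta-2r,h)$. By (8) with $\Delta=0$, this differs from $R(\theta,h)$ by $O(r^2)$ when $|\theta|\le3r$.

The root density $\{F(yz)p_0(z)\}^{1/2}$ is Lipschitz with compact support, so the root densities of $P$ and $\tilde P$ are within $Cr$ in $L^2$. Identify the two copies of $[-2,2]$ indexed by $y$ with disjoint intervals of the line. Each $S_{\theta,t}$ becomes a union of two intervals. Lemma 4 and (7) then give a coupling under which, with probability at least $1-1/n$,
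$$|\tilde R_n(\theta,h)-R_n(\theta,h)|\le Cr^2\qquad(|\theta|\le3r,\ h>0).$$

By Lemma 3 and translation, $\tilde R_n$ has a $1/n$-minimizer in $[r,3r]\times\mathcal H$ with probability at least $1-n^{-1/2}$. On both events $M_+\le M_-+Cr^2$. Translation by $-2r$ gives the reverse inequality, proving (13).

Now put $\lambda=(\lambda_\ell+\lambda_u)/10\le1$. In a sample from $P$, independently replace each observation $(z,-1)$ by $(-z,1)$ with probability $\lambda(v)$. This reflection preserves $v$. The new observations have density ratio $1+y\lambda(v)$ with respect to $P$. Since $v$ has density at most 3, the likelihood ratio of the new sample has second moment
$$\{1+E\lambda^2(v)\}^n\le\exp(0.24\,n/N)\le n^{1/4}.$$
By the Cauchy–Schwarz inequality, the event in (13) has probability $O(n^{-1/8})$ for the new sample.

A reflection changes the indicator of $S_{\theta,t}$ by $I(v\le t+\theta)-I(v\le t-\theta)$. The change is non-positive for $\theta\le-r$, so $M_-$ does not increase. For $\theta\ge r$ the change is at least $I(|v-t|<r)$.

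The expected fraction of observations that are reflected and have $|v-t|<r$ is
$$\int_{t-r}^{t+r}\lambda Fp_0\ \ge\ cr\lambda(t)-Cr^2.$$
For $|t|\le1/2$ this holds because $Fp_0\ge c$ and $\lambda\ge\lambda(t)/2$ on the interval. For $|t|>1/2$ it holds because $\lambda(t)\le CN^{-1/2}\le Cr$.

Apply (5) to the observations together with their reflection indicators. With probability at least $1-n^{-3}$, the observed fraction is at least half its mean minus $C/N$, simultaneously for all $t$. By (7), $M_+$ then increases by at least
$$cr\inf_{h\in\mathcal H}\int\lambda\,d\mu_h-Cr^2.$$
With positive probability this occurs while $|M_+-M_-|\le Cr^2$ both before and after the reflections. The infimum is therefore at most $Cr$. ∎

### 5.4 Completion of the proof of Theorem 4

Let $e$ have the property in Definition 2. Consider the two models with design $p_0$, $h^*=1$ and $\theta^*\in\{0,N^{-1/2}\}$. The Kullback–Leibler divergence $\mathrm{KL}$ between their samples is at most $(\log n)/8$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Section 2.4), which here exceeds $2/n$. By (4), $e\ge c/N$.

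Put $r=C\sqrt e$, with $C$ large enough that $r\ge N^{-1/2}$ and that, for small $e$, (4) turns excess error $e$ into threshold error at most $r$. Let $\eta=\sqrt{Nr^3}$. If $\eta$ exceeds a small absolute constant, then $e\ge cN^{-2/3}$, which implies all the claimed lower bounds. Otherwise Assumption A holds.

Take $u=(16C_2^2Nr^2)^{-1}\le1$. Then
$$\ell/u=96C_2^2\eta^2,\qquad(Nr)^{-1/2}=16C_2^2\eta u.$$
In particular $u\ge\ell$ for small $\eta$. Let $h\in\mathcal H$ be given by Lemma 5. On $[-u,u]$ we have $\lambda_u\ge2C_2r$, so $\mu_h[-u,u]\le1/2$. The definition of $\mathcal H$ now gives, for small $\eta$,
$$\int s(t/\ell)\,d\mu_h\le-\frac{c_1u}2+16C_1C_2^2\eta u\le-\frac c{Nr^2}.\tag{14}$$

Suppose $\rho_1(\phi)\le\rho$. Since $s'$ is a probability density on $(0,\infty)$, Theorem 1 gives
$$\int s(t/\ell)\,d\mu_h=\int_0^\infty\{\Sigma(\ell w/h)-1\}s'(w)\,dw\ge\frac1\rho-1.$$
With (14), this gives $1-1/\rho\ge c/(Nr^2)$, which proves the lower bound for $e_1$.

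Suppose instead that $\rho_0(\phi)\le\rho$. Then $\int\mathrm{sgn}\,d\mu_h=2\phi(0)-1\ge-\epsilon$. By (9) and Lemma 5,
$$\int|s(t/\ell)-\mathrm{sgn}(t)|\,d\mu_h\le3\sqrt{N\ell}\int\lambda_\ell\,d\mu_h\le C\eta.$$
Together with (14), this yields
$$\frac c{Nr^2}\le\epsilon+C\sqrt{Nr^3}.\tag{15}$$
One of the two terms on the right is at least half the left side. Hence
$$r^2\ge\frac{c}{N\max(\epsilon,N^{-1/7})}.$$
If $\epsilon<0$, then (15) also gives $Nr^3\ge c\epsilon^2$. These are the three lower bounds for $e_0$. ∎

## 6 Conclusion

This paper quantified the sense in which a conformable loss can mimic 0-1 loss. No conformable loss guarantees an error within a factor of 2 of the minimum over all linear models. With an intercept, Laplace loss guarantees exactly $(m+1)/(m-1)$, and no non-increasing loss of the kind defined in Section 2 gives that guarantee with a better rate under the logistic model. Over all linear models, a factor of 2 or less is incompatible with the parametric rate.

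The rates were derived for a single covariate; the lower bounds carry over to any larger family of distributions containing $\mathcal P$. They concern a loss fixed before the data are seen, and do not restrict procedures that choose among several fitted losses. The guarantee relative to $\mathrm{opt}$ requires global minimization, which is computationally hard in growing dimension (Arora et al., 1997). The exact value of $\rho_1$ for a general loss, and the best constant in the second part of Lemma 1, remain open.
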